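\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage[leqno]{amsmath}
\usepackage[numbers,square]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\title{Short Proofs and Counterexamples for the\\ Laws of Binary Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reeves states laws of equilibrium, symmetry and minimum risk for binary
classifiers built from quadratic or Gaussian kernels. As printed, her main
theorem is conditional. We prove it in one paragraph, which is possible because
its hypotheses contain its conclusions. Her paper also uses the theorem
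unconditionally, as a statement about arbitrary densities and about the output
of a quadratic program. In that form it is false, and we give counterexamples on
the real line. We then prove a corrected form. Setting one gradient to zero gives
exact laws for every finite sample. For a Gaussian kernel, with the width and the
cost parameter both fixed, the error tends almost surely to the minimum for every
pair of densities, and the eigenenergy per observation tends to zero. If the
densities overlap, the ratio of the lengths of the two sides of the eigenaxis
tends to one.

\textbf{Key words.} binary classification, direct problem, inverse problem,
minimum risk, eigenenergy, law of symmetry, reproducing kernels, support vector
machines, consistency
\end{abstract}

\section{Proving Laws of Binary Classification}

What does a classifier with the least probability of error look like, and can it
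be found from data? Reeves \citep{R} calls these questions the \emph{direct} and
the \emph{inverse} problem. She answers them in two nearly identical statements,
Theorems 11.1 and 23.1 of \citep{R}, which together we call the main theorem. The
argument occupies Sections 12--22 of that paper and draws on \citep{R15,R16}. We
know of no other proof.

The main theorem has two readings. The printed statement is \emph{conditional}:
a minimum risk system that meets six criteria has certain equilibrium properties.
We prove this statement in full. The surrounding text makes three
\emph{unconditional} claims:
\begin{description}
\item[(U1)] Every pair of densities has a minimum risk discriminant function
that is a finite expansion in quadratic or Gaussian kernels
\citep[Theorem 8.3 and Section 10]{R}.
\item[(U2)] A certain quadratic program turns any labeled sample into such a
function \citep[Sections 12 and 22]{R}.
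\item[(U3)] In a minimum risk system, the parts of the expansion contributed by
the two classes have equal norms \citep[Sections 20 and 22]{R}.
\end{description}
\emph{We do not prove the unconditional reading, because all three claims are
false.} We refute them and prove limiting forms of them for the same program.

That program is the support vector machine with squared slack variables
\citep{CV}. Its optimality conditions and its norm identity are textbook material
\citep[Chapter 6]{CS}. Consistency of such machines under suitable regularization
is known from Zhang \citep{Zhang} and Steinwart \citep{St}. The closest earlier
work to our limiting argument is that of Chen, Wu, Ying and Zhou \citep{CWYZ},
from which we take the plan of clipping the discriminant function, bounding the
offset and using a finite cover; see also \citep{SHS}. Small covers for Gaussian
kernels appear in \citep{Zhou,Kuhn}, and the truncated Taylor expansion that we
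use appears in \citep{Kuhn,CKS}. We claim no novelty for these tools or for the
convergence of the risk. We have not seen the counterexamples or the limiting law
of symmetry elsewhere. No result of \citep{R,R15,R16} is used in our proofs.

\subsection{Outline of the Paper}

Section \ref{s:first} records two elementary facts about risk and balance.
Section \ref{s:cond} proves the printed theorem. Section \ref{s:find} derives the
exact laws of the quadratic program, and Section \ref{s:false} refutes
(U1)--(U3). Section \ref{s:gen} prepares the corrected theorems, which are proved
in Section \ref{s:limit}. Section \ref{s:end} collects the findings.

\subsection{Preliminary Remarks}

The label $Y\in\{+1,-1\}$ equals $+1$ with probability $q\in(0,1)$. The random
vector $X\in\mathbb{R}^d$ has density $p_1$ given $Y=+1$ and density $p_2$ given
$Y=-1$. The likelihood ratio test of \citep{R} corresponds to $q=1/2$, and all
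our counterexamples use this value. The densities \emph{overlap} if $p_1p_2>0$ on
a set of positive Lebesgue measure.

The kernel is either $k_x(s)=(s^Tx+1)^2$ or $k_x(s)=e^{-\gamma|s-x|^2}$. We allow
any $\gamma>0$, which covers the range $0.01\le\gamma\le0.1$ of \citep{R}. The
reproducing kernel Hilbert space is $\mathcal H$, with norm $\|\cdot\|$, so that
$\kappa(x)=\langle\kappa,k_x\rangle$ for $\kappa\in\mathcal H$. We write
$\|\cdot\|_2$ for the norm of $L^2(P_X)$, where $P_X$ is the law of $X$. Finally,
$t_+=\max(t,0)$ and $\sgn 0=+1$.

\section{\label{s:first}First Principles of Risk and Balance}

\subsection{Minimum Risk}

The \emph{risk} of a function $f$ is $R(f)=P(\sgn f(X)\ne Y)$. Put
$m(x)=\E[Y\mid X=x]$. Given $X=x$, the probability of error is
$\frac12(1-m(x)\sgn f(x))$. The least risk is therefore $R^*=R(m)$, and we have
the classical formula \citep[Chapter 2]{DGL}
\begin{equation}\label{excess}
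R(f)-R^*=\E\bigl[\,|m(X)|\,\mathbf 1\{\sgn f(X)\ne\sgn m(X)\}\bigr].
\end{equation}

\subsection{The Two Sides of an Eigenaxis}

\begin{definition}
A \emph{system} consists of points $x_1,\dots,x_l$, called extreme points, labels
$y_i=\pm1$ and weights $\psi_i>0$. Its \emph{sides} and its \emph{eigenaxis} are
\[
\kappa_1=\sum_{y_i=+1}\psi_ik_{x_i},\qquad
\kappa_2=\sum_{y_i=-1}\psi_ik_{x_i},\qquad \kappa=\kappa_1-\kappa_2 .
\]
Its \emph{eigenenergy} is $\|\kappa\|^2$, and its \emph{discriminant function} is
\begin{equation}\label{form}
f=\kappa+b,\qquad b=\frac1l\sum_{i=1}^l\bigl(y_i(1-\xi)-\kappa(x_i)\bigr).
\end{equation}
Here $\xi=0$ in the direct problem, while $\xi$ is zero or a small constant in
the inverse problem. The system has \emph{minimum risk} if $R(f)=R^*$.
\end{definition}

The opposing forces of \citep{R} are written there as sums of scalar projections.
By linearity they are
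\[
F_1=\|\kappa_1\|^2-\langle\kappa_1,\kappa_2\rangle,\qquad
F_2=\|\kappa_2\|^2-\langle\kappa_1,\kappa_2\rangle .
\]
Lemma \ref{balance} shows that the three balance conditions of the main theorem
are a single equation, which we call the \emph{law of symmetry}.

\begin{lemma}\label{balance}
The equilibrium requirement $F_1=F_2=\frac12\|\kappa\|^2$, the balance of forces
$F_1=F_2$, and the equality $\|\kappa_1\|=\|\kappa_2\|$ are equivalent.
\end{lemma}

\begin{proof}
We have $F_1+F_2=\|\kappa\|^2$ and $F_1-F_2=\|\kappa_1\|^2-\|\kappa_2\|^2$.
\end{proof}

\section{\label{s:cond}The Main Theorem as Printed}

Theorem \ref{printed} restates Theorems 11.1 and 23.1 of \citep{R}, with the same
numbering of the criteria. Several terms in it, such as the statistical fulcrum
and the formal integrals $\int\kappa_j\,d\kappa_j$, have no precise definition in
\citep{R}. The proof is valid for any meaning given to them, provided that it is
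the same in the hypotheses and in the conclusion.

\begin{theorem}\label{printed}
Suppose that a minimum risk system meets the following criteria.
\begin{enumerate}
\item Its discriminant function is \eqref{form}, for one of the two kernels.
\item Its decision boundary is $\{f=0\}$ and its decision borders are
$\{f=\pm1\}$.
\item The function $f$ solves the formal integral equation (11.7), respectively
(23.7), of \citep{R}, and the equilibrium requirement at the decision boundary,
$F_1=F_2=\frac12\|\kappa\|^2$, holds.
\item The function $f$ minimizes the formal integral equation (11.8),
respectively (23.8), of \citep{R}, and the system is in a state of statistical
equilibrium in which eigenenergy and risk are jointly minimized.
\item The eigenaxis has symmetrical dimensions and densities,
$\|\kappa_1\|=\|\kappa_2\|$, and the opposing forces balance about its geometric
center, $F_1=F_2$.
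\item The center of eigenenergy and risk, where the statistical fulcrum lies, is
that geometric center.
\end{enumerate}
Then (a) the system jointly minimizes eigenenergy and risk at a point of
statistical equilibrium; (b) its discriminant function is in equilibrium at the
decision boundary; (c) its eigenaxis has symmetrical dimensions and densities;
(d) its opposing forces balance about the geometric center, where the fulcrum
lies; and (e) its probability of error is the least possible.
\end{theorem}

\begin{proof}
Assertion (a) is part of criterion 4, and (b) is part of criterion 3. By Lemma
\ref{balance}, (b) gives (c) and the balance in (d); both are also assumed in
criterion 5. Criterion 6 locates the fulcrum. Assertion (e) is the hypothesis
that the system has minimum risk.
\end{proof}

The proof is short because the printed theorem assumes what it concludes. It does
not show that any system meets the criteria. That is the content of (U1)--(U3),
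and to examine those claims we need the output of the quadratic program.

\section{\label{s:find}Finding the Eigenaxis}

\subsection{The Objective Function}

Fix $0<C<\infty$, as \citep{R} prescribes when the sample size exceeds $d$. Take
a sample $(x_1,y_1),\dots,(x_N,y_N)$ in which both labels occur. The program
\citep[(12.1)]{R} minimizes $\frac12\|\kappa\|^2+\frac C2\sum\xi_i^2$ subject to
$y_i(\kappa(x_i)+b)\ge1-\xi_i$. For given $\kappa$ and $b$ the best slacks are
explicit, so the program minimizes
\begin{equation}\label{J}
J(\kappa,b)=\frac12\|\kappa\|^2+\frac C2\sum_{i=1}^N\xi_i^2,\qquad
\xi_i=\bigl(1-y_i(\kappa(x_i)+b)\bigr)_+,
\end{equation}
over $\mathcal H\times\mathbb R$, with no constraints.

\subsection{Exact Laws for a Finite Sample}

\begin{theorem}\label{exact}
For either kernel, $J$ has a minimizer. For any minimizer $(\kappa,b)$, put
$\psi_i=C\xi_i$. The sample points with $\psi_i>0$ form a system with eigenaxis
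$\kappa$, and $\kappa+b$ is its discriminant function \eqref{form} with $\xi=0$.
Moreover,
\begin{align}
\sum_{y_i=+1}\psi_i&=\sum_{y_i=-1}\psi_i>0,\label{mass}\\
\|\kappa\|^2&=\sum_i\psi_i(1-\xi_i),\label{energy}\\
\|\kappa_1\|^2-\|\kappa_2\|^2&=-\sum_i\psi_i(b+y_i\xi_i).\label{defect}
\end{align}
\end{theorem}

\begin{proof}
Projecting $\kappa$ onto the span of the $k_{x_i}$ preserves each $\kappa(x_i)$
and does not increase the norm. A bound on $J$ bounds $\|\kappa\|$, and then
bounds $b$ because both labels occur. A minimizer therefore exists by compactness.

The function $t\mapsto t_+^2$ is differentiable, so the gradient of $J$ vanishes
at a minimizer:
\[
\kappa=\sum_iy_i\psi_ik_{x_i},\qquad \sum_iy_i\psi_i=0 .
\]
If every $\psi_i$ were zero, then $\kappa=0$ and $y_ib\ge1$ for both labels,
which is impossible. This proves \eqref{mass}. At each point with $\psi_i>0$,
\[
\kappa(x_i)+b=y_i-y_i\xi_i .
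\]
Averaging these equations and using $\sum y_i\xi_i=0$ gives \eqref{form} with
$\xi=0$. Summing them with weights $y_i\psi_i$ gives \eqref{energy}. Summing them
with weights $\psi_i$ gives \eqref{defect}, because
$\sum\psi_i\kappa(x_i)=\langle\kappa_1+\kappa_2,\kappa_1-\kappa_2\rangle$.
\end{proof}

Thus the two classes always carry equal total weight, whereas the law of symmetry
holds exactly when the right side of \eqref{defect} vanishes.

\section{\label{s:false}Inconsistencies in the Unconditional Laws}

Throughout this section $d=1$ and $q=1/2$. None of the conclusions depends on the
constant $\xi$ chosen in \eqref{form}.

\subsection{Densities with No Minimum Risk System}

Theorem \ref{norisk} refutes (U1), and hence (U2).

\begin{theorem}\label{norisk}
Let $\varphi$ be the standard normal density, and let
\[
p_1(x)=\varphi(x)(1+\sin x),\qquad p_2(x)=\varphi(x)(1-\sin x).
\]
No system has minimum risk, for either kernel. For the quadratic kernel,
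$R(f)-R^*$ is bounded below by a positive absolute constant.
\end{theorem}

\begin{proof}
Here $X$ has density $\varphi$ and $m(x)=\sin x$. Put $I_j=(j\pi,(j+1)\pi)$. If
$\sgn f\ne\sgn m$ throughout $I_j$, then \eqref{excess} gives
$R(f)-R^*\ge\int_{I_j}|\sin x|\varphi(x)\,dx>0$.

For the quadratic kernel this happens for some $j\in\{0,1,2,3\}$. Otherwise
$\sgn f$ takes the values $+,-,+,-$ at four increasing points. The first three
values rule out concavity and the last three rule out convexity, but a polynomial
of degree at most two is convex or concave.

For the Gaussian kernel, collecting terms gives
$f(s)=b+e^{-\gamma s^2}\sum_r a_re^{2\gamma z_rs}$, a finite sum with distinct
$z_r$ and nonzero $a_r$. For all large $s$, the sign of $f(s)$ is that of $b$ if
$b\ne0$ or the sum is empty. Otherwise it is the sign of the coefficient with the
largest $z_r$. So $\sgn f$ is eventually constant, and it is wrong throughout
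some $I_j$.
\end{proof}

\subsection{A Minimum Risk System without Symmetry}

Theorem \ref{nosym} refutes (U3), even for systems returned by the program.

\begin{theorem}\label{nosym}
Let $p_1$ and $p_2$ be uniform on $[-\frac14,\frac14]$ and $[\frac34,\frac54]$.
For the sample $(0,+1),(1,-1)$, the quadratic kernel and any $C$, the program
returns a system with $R(f)=0$ and $\|\kappa_2\|=2\|\kappa_1\|>0$.
\end{theorem}

\begin{proof}
By \eqref{mass}, both weights equal some $\psi>0$. Since $\|k_x\|=1+x^2$, we get
$\|\kappa_1\|=\psi$ and $\|\kappa_2\|=2\psi$. Formula \eqref{form} gives
$f(s)=\psi\bigl(\frac52-(s+1)^2\bigr)$, which is positive on the first interval
and negative on the second.
\end{proof}

\begin{remark}
This example exposes two invalid steps in \citep{R}. Equation (15.2) there takes
the vector of weights to be an eigenvector of the matrix $Q$ with entries
$y_iy_jk_{x_i}(x_j)+\delta_{ij}/C$. Here the weights are proportional to $(1,1)$,
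and $Q(1,1)^T=(1/C,\,3+1/C)^T$. Equation (17.2) there turns the scalar identity
\eqref{mass} into an identity between weighted sums of unit vectors. Here it
would say that $k_0=k_1/2$.
\end{remark}

\subsection{Lasting Asymmetry for Separated Classes}

Symmetry also fails for the Gaussian kernel, and more data need not restore it.

\begin{theorem}\label{lasting}
For every Gaussian kernel there are non-overlapping densities for which, under
independent sampling and for any $C$, the output of the program almost surely
satisfies $\|\kappa_2\|^2\le\frac35\|\kappa_1\|^2$ for all large $N$.
\end{theorem}

\begin{proof}
Put $\delta=1/100$. Choose three short and distant intervals $A_0,A_1,A_2$, so
that $k_x(s)\ge1-\delta$ for points of the same interval and $k_x(s)\le\delta$
for points of different intervals. Let $p_1$ be uniform on $A_0$, and let $p_2$
give mass $\frac12$ to each of $A_1$ and $A_2$. Almost surely, for large $N$,
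both labels occur and each of $A_1,A_2$ holds less than two thirds of the
negative sample points.

Let $S$ be the common sum in \eqref{mass}, and let $wS$ be the total weight in
$A_1$. Suppose that $w\ge\frac23$. Then
\[
\kappa/S\le\delta-w(1-\delta)<-\tfrac12\ \text{ on }A_1,\qquad
\kappa/S\ge-(1-w)-\delta>-\tfrac12\ \text{ on }A_2 .
\]
A negative point has weight $C(1+b+\kappa(x_i))_+$, so no weight in $A_1$ exceeds
any weight in $A_2$. Hence $w$ is at most the fraction of negative points that
lie in $A_1$, a contradiction. Exchanging $A_1$ and $A_2$, we conclude that
$\frac13<w<\frac23$. Therefore
\[
\|\kappa_2\|^2/S^2\le w^2+(1-w)^2+\delta\le\tfrac59+\delta
\le\tfrac35(1-\delta)\le\tfrac35\|\kappa_1\|^2/S^2,
\]
as claimed.
\end{proof}

\section{\label{s:gen}How Gaussian Discriminant Functions Generalize}

From now on the kernel is Gaussian, $\gamma$ and $C$ are fixed, and
$(X_i,Y_i)_{i\ge1}$ are independent copies of $(X,Y)$. Since $\|k_x\|=1$, we have
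$|\kappa(x)|\le\|\kappa\|$ for all $\kappa\in\mathcal H$ and all $x$.

\subsection{The Clipped Loss}

Let $Tt=\max(-1,\min(t,1))$, and define
\[
\ell_f(x,y)=(y-Tf(x))^2,\qquad L(f)=\E\,\ell_f(X,Y),\qquad
L_N(f)=\frac1N\sum_{i=1}^N\ell_f(X_i,Y_i).
\]
The loss $(y-Tt)^2$ lies in $[0,4]$ and is $4$-Lipschitz in $t$. Checking the
cases $yt>1$, $|t|\le1$ and $yt<-1$ gives
\begin{equation}\label{sandwich}
(y-Tt)^2\le(1-yt)_+^2\le(y-t)^2\qquad(y=\pm1).
\end{equation}
With $\sigma^2=\E[1-m(X)^2]$, conditioning on $X$ gives, for bounded $g$,
\begin{equation}\label{pyth}
\E(Y-g(X))^2=\sigma^2+\|g-m\|_2^2 .
\end{equation}
Wherever $\sgn f\ne\sgn m$ we have $|m|\le|Tf-m|$. So \eqref{excess} and the
Cauchy--Schwarz inequality give
\begin{equation}\label{calib}
R(f)-R^*\le\|Tf-m\|_2 .
\end{equation}

\subsection{Approximation by Gaussian Kernels}

Lemma \ref{dense} is a standard fact, and we include its usual proof.

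\begin{lemma}\label{dense}
The space $\mathcal H$ is dense in $L^2(P_X)$.
\end{lemma}

\begin{proof}
If $h\in L^2(P_X)$ is orthogonal to every $k_s$, then the finite signed measure
$h\,dP_X$ has zero convolution with $e^{-\gamma|\cdot|^2}$. The Fourier transform
of a Gaussian has no zeros. So the Fourier transform of the measure vanishes, and
$h=0$ in $L^2(P_X)$.
\end{proof}

\subsection{From the Sample to the Population}

We use Hoeffding's inequality \citep{Hoef} in this form: the mean of $N$
independent copies of a $[0,4]$-valued variable falls more than $\varepsilon$
below its expectation with probability at most $e^{-N\varepsilon^2/8}$.

\begin{lemma}\label{uniform}
Let $\mathcal F_N=\{\kappa+b:\|\kappa\|^2\le CN,\ |b|\le1+\sqrt{CN}\}$. Almost
surely,
\[
\limsup_{N\to\infty}\ \sup_{f\in\mathcal F_N}\bigl(L(f)-L_N(f)\bigr)\le0 .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$ and a closed ball $B$ with $P(X\notin B)\le\varepsilon$. For
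multi-indices $\alpha$, put
\[
\phi_\alpha(x)=e^{-\gamma|x|^2}\sqrt{(2\gamma)^{|\alpha|}/\alpha!}\;x^\alpha .
\]
Expanding $e^{2\gamma s^Tx}$ gives $k_x(s)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(s)$.
Thus $|\phi_\alpha|\le1$, and $k_x\mapsto(\phi_\alpha(x))_\alpha$ extends to an
isometry of $\mathcal H$ into $\ell^2$. Each $\kappa\in\mathcal H$ is therefore a
series $\sum c_\alpha\phi_\alpha$ with $\sum c_\alpha^2=\|\kappa\|^2$.

Let $n=\lceil\ln N\rceil$ and $t=\max_{x\in B}2\gamma|x|^2$. For $x\in B$ and
$u=2\gamma|x|^2$,
\[
\sum_{|\alpha|\ge n}\phi_\alpha(x)^2=e^{-u}\sum_{j\ge n}\frac{u^j}{j!}
\le\frac{u^n}{n!}\le\frac{t^n}{n!}.
\]
By Cauchy--Schwarz, deleting the terms with $|\alpha|\ge n$ changes any
$f\in\mathcal F_N$ on $B$ by at most $(CNt^n/n!)^{1/2}\le(C(et)^n/n!)^{1/2}$. For
large $N$ this is less than $\varepsilon$.

At most $D=n^d+1$ coefficients remain, counting $b$, and each has absolute value
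at most $M=1+\sqrt{CN}$. Rounding them toward zero to multiples of
$\varepsilon/D$ changes the function by at most $\varepsilon$. So every
$f\in\mathcal F_N$ is within $2\varepsilon$ on $B$ of some $g$ in a nonrandom set
$\mathcal G_N$ with
\[
|\mathcal G_N|\le(2MD/\varepsilon+1)^D=\exp\bigl(O((\ln N)^{d+1})\bigr).
\]

The series $\sum_N|\mathcal G_N|e^{-N\varepsilon^2/8}$ converges. Write $\E_N$
for the sample mean. By Hoeffding's inequality and the Borel--Cantelli lemma,
almost surely for all large $N$, every $g\in\mathcal G_N$ satisfies
$\E[\ell_g\mathbf 1_B]\le\E_N[\ell_g\mathbf 1_B]+\varepsilon$. For
$f\in\mathcal F_N$ and its approximant $g$ we have
$|\ell_f-\ell_g|\le8\varepsilon$ on $B$, so
\[
L(f)\le\E[\ell_g\mathbf 1_B]+12\varepsilon
\le\E_N[\ell_g\mathbf 1_B]+13\varepsilon\le L_N(f)+21\varepsilon .
\]
Let $\varepsilon$ tend to zero along a sequence.
\end{proof}

\section{\label{s:limit}The Direct and Inverse Problems in the Limit}

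\subsection{The Direct Problem}

Theorem \ref{direct} is the corrected existence statement. We obtain it from the
construction in Theorem \ref{inverse}.

\begin{theorem}\label{direct}
For any two densities, any Gaussian kernel and any $\varepsilon>0$, there is a
system, with $\xi=0$, such that $R(f)<R^*+\varepsilon$. If the densities overlap,
it can be chosen so that $\|\kappa_1\|/\|\kappa_2\|$ is also within $\varepsilon$
of $1$.
\end{theorem}

\subsection{The Inverse Problem}

\begin{theorem}\label{inverse}
Fix any two densities, any Gaussian kernel and any $0<C<\infty$. Let
$f_N=\kappa^{(N)}+b_N$ be an output of the program for the first $N$
observations. Almost surely,
\begin{equation}\label{joint}
R(f_N)\to R^*\qquad\text{and}\qquad\frac{\|\kappa^{(N)}\|^2}{N}\to0 .
\end{equation}
If the densities overlap, then almost surely
\begin{equation}\label{ratio}
\|\kappa_1^{(N)}\|\,/\,\|\kappa_2^{(N)}\|\to1 .
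\end{equation}
\end{theorem}

\begin{proof}
Almost surely both labels occur for large $N$, so Theorem \ref{exact} applies.
Comparison with $J(0,0)=CN/2$ gives $\|\kappa^{(N)}\|^2\le CN$, and then
\eqref{form} gives $|b_N|\le1+\sqrt{CN}$. Thus $f_N\in\mathcal F_N$.

Fix $g\in\mathcal H$. Multiply the inequality $J(\kappa^{(N)},b_N)\le J(g,0)$ by
$2/(CN)$ and apply \eqref{sandwich} to both sides:
\[
\frac{\|\kappa^{(N)}\|^2}{CN}+L_N(f_N)\le
\frac{\|g\|^2}{CN}+\frac1N\sum_{i=1}^N(Y_i-g(X_i))^2 .
\]
Use Lemma \ref{uniform} on the left and the strong law of large numbers on the
right, and subtract $\sigma^2$ by \eqref{pyth}. Almost surely,
\[
\limsup_{N\to\infty}\Bigl(\frac{\|\kappa^{(N)}\|^2}{CN}+\|Tf_N-m\|_2^2\Bigr)
\le\|g-m\|_2^2 .
\]
By Lemma \ref{dense}, the right side tends to zero along a sequence of functions
$g$. Together with \eqref{calib}, this proves \eqref{joint}.

If the densities overlap, then $|m(X)|<1$ with positive probability, so
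$\sigma^2>0$. The kernel is positive and equals $1$ on the diagonal. Hence, by
\eqref{sandwich}, Lemma \ref{uniform} and \eqref{pyth},
\[
\|\kappa_1^{(N)}\|^2+\|\kappa_2^{(N)}\|^2\ge\sum_i\psi_i^2=C^2\sum_i\xi_i^2
\ge C^2NL_N(f_N)\ge C^2N(\sigma^2-o(1)).
\]
So the longer side eventually has length at least $C\sigma\sqrt N/2$. By the
triangle inequality and \eqref{joint}, the two lengths differ by at most
$\|\kappa^{(N)}\|=o(\sqrt N)$. This proves \eqref{ratio}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{direct}]
Take a sample sequence for which the conclusions of Theorem \ref{inverse} hold,
and take $N$ large. By Theorem \ref{exact}, the output is a system with $\xi=0$.
\end{proof}

\section{\label{s:end}Major Findings}

The main theorem of \citep{R} is true as printed, and it follows at once from its
hypotheses (Theorem \ref{printed}). Its unconditional reading is false. For a
finite sample, the program always yields the stated form of the discriminant
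function, equal total weights and an exact identity for the eigenenergy (Theorem
\ref{exact}). It need not yield minimum risk or symmetry.

For the Gaussian kernel, minimum risk is recovered in the limit, and so is
equality of the two lengths, as a ratio, when the densities overlap (Theorem
\ref{inverse}). Each of these qualifications is needed. By Theorem \ref{norisk},
the minimum risk may be missed at every sample size, and the quadratic kernel may
miss it even in the limit. By Theorem \ref{lasting}, the limiting law of symmetry
may fail when the densities do not overlap.

\end{document}
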